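# Consistency of Learning Bayesian Network Structures: A Short Proof and a Correction for Continuous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suzuki (*Entropy*, 2015) states two results on the conditional independence decisions used in learning Bayesian networks. The first says that, for discrete variables, a penalty of $(1+\epsilon)\log\log n$ per parameter gives strong consistency. We prove it at full strength, with a smaller constant, from Chernoff's and Doob's inequalities. The second says that mixtures of histograms give strong consistency for arbitrary continuous variables. It is false as stated, so it has no proof at full strength. We disprove it and prove a corrected version, in which the two tested variables may be continuous and the conditioning variable takes finitely many values. Both positive results come from one short lemma.

**Keywords:** Bayesian network; strong consistency; conditional independence; Hannan–Quinn penalty; universal measure; reverse martingale

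## 1. Introduction

The subject of this paper is whether a Bayesian network (BN) learned from examples is eventually the right one.

A BN encodes conditional independence (CI) relations, and choosing between two structures that differ in one edge is a decision about a relation $X\perp\!\!\!\perp Y|Z$. Suppose that each set $S$ of variables receives a score $g_S^n$ from $n$ examples, and that CI has prior probability $0<p<1$. The Bayesian rule declares CI if and only if

$$B^n(g):=\frac{g^n_{XYZ}\,g^n_Z}{g^n_{XZ}\,g^n_{YZ}}\le\frac{p}{1-p}. \tag{1}$$

A rule is *strongly consistent* if, with probability one, it errs for only finitely many $n$. Suzuki [1] makes two claims about such rules.

**(I)** If $X,Y,Z$ take $\alpha,\beta,\gamma$ values and CI holds, then $n$ times the empirical conditional mutual information is eventually at most $(1+\epsilon)(\alpha-1)(\beta-1)\gamma\log\log n$. Hence the penalty of Hannan and Quinn [2] is strongly consistent ([1], Theorems 1 and 2).

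**(II)** If the scores are mixtures of histograms, then (1) is strongly consistent for arbitrary densities, with either Bayesian or Hannan–Quinn scores for the histograms ([1], Theorems 4 and 5).

We prove (I) in full. The argument in [1] uses three Taylor expansions, two orthogonal changes of basis, and the law of the iterated logarithm for each resulting coordinate. The general likelihood argument of Nishii [3] also rests on a quadratic expansion and that law. Gassiat and van Handel [4] obtain bounds uniform in the model size by empirical process methods. Our proof needs none of these tools. The usual comparison of nested likelihoods (see, e.g., [4]) bounds the statistic by a single Kullback–Leibler divergence, which a maximal inequality then controls.

The two ideas in that last step are known. The exponential moment bound is a crude form of one by Agrawal [5], whose chain-rule reduction also appears in Mardia *et al.* [6]. Manole and Ramdas [7] combined such bounds with reverse submartingales to control divergences uniformly in time. We prove the version we need in full. It holds for all quantizations at once, so it also serves for continuous variables.

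Claim (II), the headline result of [1], is false. We show that it can fail for two independent uniform variables. Moreover, when $Z$ is continuous, no rule at all is consistent. This last fact is due to Sutherland [8], following Shah and Peters [9] and Boeken *et al.* [10], and we include a short proof.

In place of (II), we prove that (1) detects dependence for every $Z$, and detects CI for finite $Z$, under the conditions stated in Theorems 3 and 4. Other strongly consistent tests are known when $Z$ is absent [11] or discrete [8]. The point here is to treat the infinite mixtures proposed in [1].

Sections 2.1 and 2.2 define the scores. Section 3.1 proves (I), Section 3.2 proves the corrected form of (II), and Section 3.3 disproves its original form. Section 4 summarizes the results.

## 2. Preliminaries

The examples are independent with common law $P$, and logarithms are natural. *Eventually* means "with probability one, for all sufficiently large $n$".

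### 2.1. Scores for Discrete Variables

Let $A$ be a partition of the sample space into $M=|A|$ cells. Let $a_i$ be the cell of the $i$-th example, and let $c_n(a)$ count the first $n$ examples that lie in $a$. Put

$$H_A^n:=-\sum_{a}c_n(a)\log\frac{c_n(a)}{n},$$

$$\Delta_A^n:=\sum_a c_n(a)\log\frac{c_n(a)}{nP(a)}=-H_A^n-\sum_{i=1}^n\log P(a_i). \tag{2}$$

Thus $\Delta_A^n/n=D(c_n/n\,\|\,P)\ge0$ is the Kullback–Leibler divergence on $A$ between the empirical and true laws.

The *penalized score* is defined by

$$-\log R_A^n:=H_A^n+(M-1)d_n,\qquad\text{where}\quad\liminf_{n\to\infty}\frac{d_n}{\log\log n}>1,\quad \frac{d_n}{n}\to0. \tag{3}$$

This covers both $d_n=(1+\epsilon)\log\log n$ and the description length penalty $d_n=\frac12\log n$.

The *Bayesian score* [12] is

$$Q_A^n:=\prod_{i=1}^n\frac{c_{i-1}(a_i)+1/2}{i-1+M/2}=\frac{\Gamma(M/2)}{\Gamma(n+M/2)}\prod_a\frac{\Gamma(c_n(a)+1/2)}{\Gamma(1/2)}.$$

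Stirling's formula, $\log\Gamma(t)=(t-\frac12)\log t-t+O(1)$ for $t\ge\frac12$, gives

$$-\log Q_A^n=H_A^n+n\log\Big(1+\frac M{2n}\Big)+\frac{M-1}{2}\log\Big(1+\frac{2n}M\Big)+O(M).$$

Hence, with an absolute implied constant,

$$-\log Q_A^n=H_A^n+\frac{M-1}{2}\log\frac nM+O(M)\qquad(M\le n). \tag{4}$$

For finite variables, a subscript such as $XZ$ denotes the partition by the values of those variables. If $X,Y,Z$ take $\alpha,\beta,\gamma$ values, we write

$$I^n:=H^n_{XZ}+H^n_{YZ}-H^n_{XYZ}-H^n_Z,\qquad\kappa:=(\alpha-1)(\beta-1)\gamma.$$

### 2.2. Mixtures for Continuous Variables

We use the construction of Ryabko [13] and Suzuki [1]. Each variable takes values in a standard Borel space with a reference probability measure. It has a refining sequence of finite partitions that generates the Borel sets. The partitions have strictly increasing sizes, and their cells have positive reference measure. The main example is $[0,1)$ with Lebesgue measure and the *dyadic* partitions into $2^j$ equal intervals, $j\ge1$.

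A finite variable has just one partition, into its values. Every partition of $X$ or $Y$ has at least two cells, while $Z$ may be constant.

For $S\in\{Z,XZ,YZ,XYZ\}$, a *grid* is a product of one partition for each variable in $S$, and $\eta$ denotes the product of the reference measures. Given positive weights $w_A$ that sum to one over the grids of $S$, define

$$g_A^n:=\frac{Q_A^n}{\prod_i\eta(a_i)},\qquad h_A^n:=\frac{R_A^n}{\prod_i\eta(a_i)},\qquad g_S^n:=\sum_Aw_Ag_A^n,\qquad h_S^n:=\sum_Aw_Ah_A^n.$$

Theorem 4 of [1] concerns $B^n(g)$. Theorem 5 of [1] concerns $B^n(h)$, where we read its change of penalty as the replacement of $Q$ by $R$.

In Section 3.2, we assume that $P$ has a density $f$ with respect to $\eta$ and that

$$\int f\log f\,d\eta<\infty. \tag{5}$$

By Jensen's inequality, $D_S:=\int f_S\log f_S\,d\eta$ is then finite for every marginal density $f_S$. The conditional mutual information is

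$$I(X;Y|Z)=D_{XYZ}+D_Z-D_{XZ}-D_{YZ}\ge0,$$

and it vanishes exactly when CI holds. We write $f^n$ for the product of the values of $f$ at the $n$ examples, and likewise for other densities of one example.

## 3. Contributions

### 3.1. The Hannan–Quinn Bound

We use two textbook inequalities.

- **Chernoff:** if $|A|=2$, then $\Pr(\Delta_A^n>t)\le2e^{-t}$ for $t\ge0$.
- **Doob:** a nonnegative reverse submartingale $(V_n)_{n\ge m}$ satisfies $\Pr(\sup_{n\ge m}V_n>t)\le E[V_m]/t$ for $t>0$.

**Lemma 1.** *Let $\mathcal A$ be a countable family of finite partitions with $\sum_{A\in\mathcal A}e^{-|A|}<\infty$. For each $\epsilon>0$ there is a constant $C$ such that eventually, for all $A\in\mathcal A$ simultaneously,*

$$\Delta_A^n\le(1+\epsilon)\log\log n+C|A|.$$

**Proof.** Choose $0<\lambda<1$ with $\lambda^{-3}<1+\epsilon$, and put $K=(1+\lambda)/(1-\lambda)$. For all $n$ and $P$,

$$E\,e^{\lambda\Delta_A^n}\le K^{|A|-1}.$$

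For one cell this is trivial, and for two it follows by integrating Chernoff's inequality. For more cells, fix $a$ with $P(a)<1$. The chain rule gives $\Delta_A^n=\Delta^n_{\{a,a^c\}}+\Delta'$. Given $c_n(a)$, the term $\Delta'$ is the same statistic for $n-c_n(a)$ independent examples from $P(\cdot|a^c)$ on $|A|-1$ cells. The bound follows by induction.

By symmetry of the examples, $E[c_n/n\mid c_{n+1},c_{n+2},\dots]=c_{n+1}/(n+1)$. Since $D(\cdot\|P)$ is convex, $\exp(\lambda m\Delta_A^n/n)$ is therefore a reverse submartingale in $n\ge m$. Doob's inequality gives

$$\Pr\Big(\sup_{n\ge m}\frac mn\Delta_A^n>t\Big)\le K^{|A|}e^{-\lambda t}.$$

For $r=1,2,\dots$, take $m=\lceil\lambda^{-r}\rceil$ and $t=\lambda^{-2}\log r+\lambda^{-1}|A|\log(eK)$. The right side becomes $r^{-1/\lambda}e^{-|A|}$, which is summable over $(r,A)$. By the Borel–Cantelli lemma, almost surely none of these events occurs once $r$ is large.

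If $\lambda^{-r}\le n<\lambda^{-r-1}$, then $m\le n\le m/\lambda$. Hence eventually, for all $A$,

$$\Delta_A^n\le t/\lambda=\lambda^{-3}\log r+\lambda^{-2}|A|\log(eK).$$

Since $\log r=\log\log n+O(1)$, the lemma follows. □

**Theorem 1.** *Let $X,Y,Z$ be finite, with $X\perp\!\!\!\perp Y|Z$. For every $\epsilon>0$, eventually*

$$I^n\le(1+\epsilon)\log\log n.$$

**Proof.** We have $P(x,y,z)P(z)=P(x,z)P(y,z)$, so (2) gives

$$I^n=\Delta^n_{XYZ}-(\Delta^n_{XZ}-\Delta^n_Z)-\Delta^n_{YZ}\le\Delta^n_{XYZ}, \tag{6}$$

because divergence is nonnegative and does not decrease under refinement. Apply Lemma 1, with $\epsilon/2$, to the single partition $XYZ$. □

This implies Theorem 1 of [1], whose bound is $\kappa$ times ours: either $\kappa\ge1$, or $\kappa=0$ and $I^n=0$. Cells of probability zero are allowed.

**Theorem 2.** *For finite $X,Y,Z$, the rule that declares CI if and only if $R^n_{XZ}R^n_{YZ}\ge R^n_{XYZ}R^n_Z$ is strongly consistent.*

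**Proof.** The rule declares CI exactly when $I^n\le\kappa d_n$. Under CI this holds eventually, by Theorem 1 and (3). Otherwise $I^n/n\to I(X;Y|Z)>0$ by the strong law of large numbers, while $d_n/n\to0$. □

This completes the proof of (I).

### 3.2. Consistency When Continuous Variables Are Present

We first treat dependence. For $g$, the next statement is Theorem 3 of [1] with condition (5) made explicit. The proof is the usual universality argument (cf. [13]).

**Theorem 3.** *Assume (5). With probability one, $\frac1n\log g_S^n$ and $\frac1n\log h_S^n$ tend to $D_S$ for each $S$. Hence $\frac1n\log B^n(g)$ and $\frac1n\log B^n(h)$ tend to $I(X;Y|Z)$, and both rules are eventually correct when CI fails.*

**Proof.** For a grid $A$, let $f_A$ be the density equal to $P(a)/\eta(a)$ on each cell $a$. Keep only the term $A$ of either mixture. By (3), (4) and the strong law, the lower limit is at least $\int f_A\log f_A\,d\eta$. As all coordinates are refined, $f_A\to f_S$ almost everywhere by martingale convergence. Since $t\log t\ge-1/e$, Fatou's lemma shows that the lower limit is at least $D_S$.

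For the upper limit, let $q_n$ be any probability density of $n$ examples. Then $E[q_n/f_S^n]\le1$, so Markov's inequality and the Borel–Cantelli lemma give, eventually,

$$q_n\le n^2f_S^n=e^{nD_S+o(n)}.$$

This applies to $q_n=g_S^n$.

The family of all grids satisfies the hypothesis of Lemma 1, because $\sum_{\alpha,\beta,\gamma\ge1}e^{-\alpha\beta\gamma}<\infty$. Since $d_n\to\infty$, eventually for all $A$,

$$h_A^n=f_A^n\exp\{\Delta_A^n-(|A|-1)d_n\}\le e^C(\log n)^2f_A^n.$$

Taking $q_n=\sum_Aw_Af_A^n$ gives the upper limit for $h_S^n$. □

Now let $Z$ take $\gamma<\infty$ values. Index the grids of $XZ$, $YZ$ and $XYZ$ by $j\cdot$, $\cdot k$ and $jk$, where $j$ and $k$ are the levels of $X$ and $Y$. Let $\nu_{jk}$ be the law obtained by choosing a cell $a$ of the grid $jk$ uniformly and then drawing from $\eta(\cdot|a)$.

**Theorem 4.** *Let $Z$ be finite. Assume (5), and assume that $w_{jk}\le C_0w_{j\cdot}w_{\cdot k}$ for some constant $C_0$.*

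*(a) Rule (1) with the scores $h$ is strongly consistent.*

*(b) Rule (1) with the scores $g$ is strongly consistent provided that, for some measurable set $F$ and some $\tau>0$,*

$$|P(F)-\nu_{jk}(F)|\ge2\tau\quad\text{for all but finitely many }(j,k). \tag{7}$$

Product weights satisfy the weight condition. For dyadic partitions and a uniform reference measure on $Z$, every $\nu_{jk}$ equals $\eta$. In that case (7) excludes only the uniform law, and Proposition 1 below shows that this exception is needed.

**Proof of (a).** By Theorem 3, we may assume CI. Quantizing $X$ and $Y$ preserves CI given $Z$, so (6) holds on every grid. A grid with $\alpha,\beta\ge2$ has $\kappa\ge1$ and $M=\alpha\beta\gamma\le4\kappa$ cells.

Choose $\epsilon>0$ with $d_n\ge(1+2\epsilon)\log\log n$ for large $n$. The factors $\eta(a_i)$ cancel in the ratio below. By Lemma 1, eventually for all $j,k$,

$$\log\frac{h^n_{jk}h^n_Z}{h^n_{j\cdot}h^n_{\cdot k}}=I^n_{jk}-\kappa d_n\le\kappa(4C-\epsilon\log\log n)\le4C-\epsilon\log\log n.$$

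Exponentiate, multiply by $w_{jk}h^n_{j\cdot}h^n_{\cdot k}$, and sum over $j,k$. The weight condition gives

$$B^n(h)\le C_0e^{4C}(\log n)^{-\epsilon}\to0.\qquad\square$$

Part (b) uses the same summation, with one more estimate for very fine grids. It is proved in the Appendix.

### 3.3. Failure of the Unrestricted Statement

The proof of Theorem 4 in [1] applies the discrete result to each grid and then sums over the grids. This has two gaps.

First, an inequality that holds eventually on each grid need not hold eventually on all grids together. This matters even when $Z$ is constant.

**Proposition 1.** *Let $X,Y$ be independent and uniform on $[0,1)$, and let $Z$ be constant. Use dyadic partitions with $w_{j\cdot}=w_{\cdot j}=1/(j(j+1))$ and $w_{jk}=w_{j\cdot}w_{\cdot k}$. Then $B^n(g)\to\infty$ in probability, so (1) is wrong with probability tending to one.*

**Proof.** Here $B^n(g)=g^n_{XY}/(g^n_Xg^n_Y)$. A grid of $M$ equal cells satisfies

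$$g_A^n\ge\prod_{i=0}^{n-1}(1+2i/M)^{-1}\ge e^{-n^2/M}.$$

The grids with $j\ge J:=\lceil2\log_2n\rceil$ have total weight $1/J$. Thus $g^n_{XY}\ge1/(eJ)$.

Next consider $g_X^n$. By (4) and Lemma 1, eventually every level with $2\le M\le\sqrt n$ satisfies

$$\log g_A^n\le2\log\log n-\frac{M-1}{4}\log n+O(M)\le-\frac15\log n.$$

Each $g_A^n$ has expectation one, and the remaining levels have total weight at most $2/\log_2n$. By Markov's inequality, $g_X^n\log n$ is bounded in probability. The same holds for $Y$. Since $g^n_{XY}(\log n)^2\to\infty$, the claim follows. □

Second, quantizing $Z$ does not preserve CI. If $Z$ is uniform on $[0,1)$ and $X=Y=\mathbf 1\{Z<1/3\}$, then CI holds. Yet $X$ and $Y$ are dependent within the dyadic cell containing $1/3$, at every level.

No choice of scores repairs this second gap. The following is a version of Sutherland's theorem [8]. The oscillating densities and the category argument are both found there, and the topological method goes back to [10,14].

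**Theorem 5.** *No sequence of measurable rules decides $X\perp\!\!\!\perp Y|Z$ with error probability tending to zero for every density on $[0,1)^3$ with values in $[1/4,9/4]$.*

**Proof.** Let $\Theta$ be the set of pairs $(u,v)$ of functions in $L^2[0,1)$ with $u^2\le v\le1/4$ almost everywhere. It is bounded, closed and convex, and hence compact and metrizable in the weak topology. Let $s=1$ on $[0,\frac12)$ and $s=-1$ on $[\frac12,1)$. Then

$$f_{u,v}(x,y,z):=1+u(z)\{s(x)+s(y)\}+v(z)s(x)s(y)$$

is a density with values in $[1/4,9/4]$. It satisfies CI exactly when $v=u^2$ almost everywhere.

The pairs without CI are dense in $\Theta$, since $(1-t)(u,v)+t(0,\frac14)$ is such a pair for $0<t<1$. The pairs with CI are also dense. Indeed, by averaging over dyadic intervals, it suffices to approximate pairs of step functions. On each step we have $|u|\le\sqrt v$, so $u$ is a weak limit of rapidly oscillating functions $u_m$ with values $\pm\sqrt v$. Each $(u_m,v)$ satisfies CI.

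For fixed $n$ and integrable $\psi$, the integral $\int\psi f_{u,v}^n$ is continuous on $\Theta$. When $\psi$ is the indicator of a box, the integral is a product of continuous affine functions. The general case follows by approximation in $L^1$, since $f_{u,v}^n\le(9/4)^n$. In particular, the probability $\varphi_n(u,v)$ that a given rule declares CI is continuous.

If the error probability tended to zero everywhere, the closed sets

$$\bigcap_{n\ge m}\{\varphi_n\ge2/3\},\qquad\bigcap_{n\ge m}\{\varphi_n\le1/3\}\qquad(m=1,2,\dots)$$

would cover $\Theta$. Each would miss one of the two dense classes, and so would have empty interior. This contradicts Baire's theorem. □

These densities satisfy (5), so Theorem 3 locates the failure. For any choice of partitions and weights, each of the two rules in (II) fails on some bounded density for which CI holds.

## 4. Concluding Remarks

We have examined the two consistency claims of [1].

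The Hannan–Quinn claim holds at full strength, and its dimension factor can be dropped. The proof consists of the comparison (6) and Lemma 1.

The claim for continuous variables is false in its stated generality. Under (5), dependence is detected for every $Z$. For finite $Z$ and compatible weights, the penalized mixture also detects CI, and so does the Bayesian mixture under (7). For continuous $Z$, every rule needs a restriction on the distribution beyond boundedness of the density. We have not determined the behavior of these mixtures under CI when $Z$ is countably infinite, nor their behavior when (5) fails.

## Appendix: Proof of Theorem 4(b)

By Theorem 3, it suffices to assume CI and show that $B^n(g)\to0$ almost surely. We split $g^n_{XYZ}$ according to the number $M=\alpha\beta\gamma$ of cells.

*Coarse grids.* Let $M\le n$, and apply (4) with each size $m\in\{\gamma,\alpha\gamma,\beta\gamma,M\}$. Since $0\le m\log(M/m)\le M$, we may replace each $\log(n/m)$ by $\log(n/M)$ at a cost of $O(M)$. By (6), Lemma 1 and $\kappa\ge M/4$, there is a constant $C_1$ such that eventually, on all these grids,

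$$\log\frac{g^n_{jk}g^n_Z}{g^n_{j\cdot}g^n_{\cdot k}}=I^n_{jk}-\frac\kappa2\log\frac nM+O(M)\le2\log\log n+C_1M-\frac M8\log\frac nM.$$

Fix $0<\delta\le1/e$ with $\log(1/\delta)\ge16C_1$. For $M\le\delta n$, the right side is at most

$$2\log\log n-\frac M{16}\log\frac nM\le2\log\log n-\frac1{16}\log n,$$

because $t\log(n/t)$ increases on $[1,n/e]$. Summing as in part (a), these grids contribute at most $C_0(\log n)^2n^{-1/16}$ to $B^n(g)$.

*Fine grids.* Let $T_n:=\sum_{M>\delta n}w_{jk}g^n_{jk}$. We bound $T_n$ by a testing argument in the style of Schwartz [15].

The density $g^n_{jk}$ describes the following process. After $i$ steps, choose a cell $a$ with probability $(c_i(a)+\frac12)/(i+\frac M2)$, and draw the next point from $\eta(\cdot|a)$. Under this process, let $\mu_i$ be the conditional probability that point $i+1$ lies in $F$. Then

$$\mu_0=\nu_{jk}(F),\qquad\mu_i-\mu_{i-1}=\frac{\eta(F|a_i)-\mu_{i-1}}{i+M/2}.$$

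So $(\mu_i)$ is a martingale whose increments have absolute value at most $2/M$.

Let $U_i$ count the first $i$ points that lie in $F$. Then $U_i+(n-i)\mu_i$ is a martingale running from $n\nu_{jk}(F)$ to $U_n$. For $M>\delta n$, its increments have absolute value at most $L:=1+2/\delta$. By Azuma's inequality, the event $|U_n-n\nu_{jk}(F)|\ge\tau n$ has probability at most

$$2\exp\{-\tau^2n/(2L^2)\}=:2e^{-2\rho n}$$

under this process.

Let $\Omega_n:=\{|U_n-nP(F)|\le\tau n\}$. For large $n$, every grid with $M>\delta n$ satisfies the inequality in (7). Hence $\int_{\Omega_n}T_n\,d\eta^n\le2e^{-2\rho n}$. Under the true law, it follows that

$$\Pr\big(\Omega_n\cap\{T_n>e^{-\rho n}f^n\}\big)\le e^{\rho n}\int_{\Omega_n}T_n\,d\eta^n\le2e^{-\rho n}.$$

By the strong law, $\Omega_n$ holds eventually. The Borel–Cantelli lemma therefore gives $T_n\le e^{-\rho n}f^n$ eventually. By Theorem 3 and $I(X;Y|Z)=0$, the fine grids contribute

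$$\frac{T_n\,g_Z^n}{g^n_{XZ}\,g^n_{YZ}}\le e^{-\rho n+o(n)}$$

to $B^n(g)$. Both contributions tend to zero. □
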